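# When Can the Minimum Mean Squared Error Be Estimated from Ergodic Data?

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $(Y_t,\mathbf X_t)$, $t\in\mathbb Z^q$, be a stationary ergodic time series or random field. Let $L^*(S)$ be the minimum mean squared error of predicting $Y_0$ from the values in a given nonempty, possibly infinite, window $S$. We determine all windows for which $L^*(S)$ has a universally consistent estimate. Call $S$ recurrent if each finite part of it, together with the target, has a translate inside $S$. For recurrent $S$, a slowly refined partitioning estimate is strongly consistent whenever $\mathbf E\{Y_0^2\}<\infty$, and the regression function can be recovered almost surely from the window alone. For every other $S$, no estimate has a smaller worst-case asymptotic error, over mixing fields bounded by one, than the constant $1/2$. For binary data, $L^*(S)$ and the conditional entropy can be estimated if and only if $S$ is finite or recurrent.

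## 1 Introduction

In regression, a real label $Y$ is predicted from a feature vector $\mathbf X\in\mathbb R^d$. The best predictor is $\mathbf E\{Y\mid\mathbf X\}$, and its mean squared error $L^*$ measures what the features are worth. For independent and identically distributed (i.i.d.) data, estimates of $L^*$ were studied by Devroye et al. [8, 9] and Liitiäinen et al. [16], among others. No distribution-free rate of convergence is possible [9]. However, Devroye, Ferrario, Györfi and Walk [7] gave an averaged and a recursive nearest neighbour estimate that converge almost surely (a.s.) whenever $\mathbf E\{Y^2\}<\infty$ and distance ties have probability zero.

We ask for which features $L^*$ remains estimable when independence is replaced by ergodicity. The features may now include labels and covariates at other times or places.

Let $q\ge1$ and $d\ge0$, and let
$$Z_t=(Y_t,\mathbf X_t)=(Z_{t,0},Z_{t,1},\dots,Z_{t,d}),\qquad t\in\mathbb Z^q,$$
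be a stationary random field. The case $q=1$ is a time series. A *coordinate* is a pair $i=(t,c)$ of a site $t$ and a channel $c\in\{0,\dots,d\}$. Put $i+u=(t+u,c)$ for $u\in\mathbb Z^q$, and let $|i|$ be the maximum norm of $t$. The target $Y_0$ has the coordinate $o=(0,0)$.

A *window* is a set $S$ of coordinates with $o\notin S$. With $Z_S=(Z_i)_{i\in S}$, define
$$m=\mathbf E\{Y_0\mid Z_S\},\qquad L^*(S)=\mathbf E\{(Y_0-m)^2\}.$$
The data are $D_n=\{Z_t:t\in\Lambda_n\}$, where $\Lambda_n=\{1,\dots,n\}^q$, so all channels are observed in the sample. An *estimate* is a sequence of Borel functions of $D_n$. It may depend on $S$, but not on the distribution.

Much is known when $S$ is the whole past of a time series. Ornstein [22] showed that, for finite alphabets, $m$ can be estimated a.s. from the past itself. For real-valued processes see Algoet [1, 2] and Morvai, Yakowitz and Györfi [20]. The average loss of a universal predictor then estimates $L^*(S)$. This was proved by Györfi and Ottucsák [13] under a fourth moment and with side information, and by Morvai and Weiss [19] under a second moment. For finite alphabets, Yu and Verdú [26] studied estimates of the entropy given both past and future.

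On the negative side, Nobel [21] proved that the function $\mathbf E\{Y_0\mid\mathbf X_0=\mathbf x\}$ cannot be estimated from all ergodic samples; see also [12]. Ornstein and Weiss [23] determined the estimable isomorphism invariants of finite-valued processes, but $L^*(S)$ is not such an invariant. To our knowledge, no criterion for general windows has been given.

In this paper we show that one combinatorial property of a nonempty window decides whether $L^*(S)$ can be estimated for all ergodic fields with $\mathbf E\{Y_0^2\}<\infty$. The window must contain a labelled copy of every finite part of itself. The same property decides whether Ornstein's theorem extends to $S$. For infinite windows the criterion does not change if the data are binary.

The positive results rest on a new link between calibration and almost sure convergence: forecasts that are calibrated under every stationary law can be nested so that they are close to a martingale. Several ingredients are borrowed. Calibration for arbitrary sequences is due to Foster and Vohra [11], and the rounding device to Kakade and Foster [14]. Our forecasting rule is a tracking forecast as in Mannor, Shamma and Arslan [18]. We also use an on-line to batch conversion (cf. [5]) and recursively enlarged patterns as in [20]. The negative results combine secret sharing by parities with deception on many time scales, an idea of Bailey [3], and with a category argument in the tradition of Dembo and Peres [6].

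## 2 Recurrent Windows

**Definition.** A window $S$ is *recurrent* if for every finite $F\subset S\cup\{o\}$ there is $u\in\mathbb Z^q$ with $F+u\subset S$.

In the terminology of Blass and Di Nasso [4], $S\cup\{o\}$ is finitely embeddable in $S$. A recurrent window is infinite.

**Theorem 1.** *For a nonempty window $S$ the following are equivalent.*

*(a) $S$ is recurrent.*

*(b) Some estimate converges to $L^*(S)$ a.s. for every stationary ergodic field with $\mathbf E\{Y_0^2\}<\infty$.*

*(c) Some estimate converges to $L^*(S)$ in probability for every bounded stationary ergodic field.*

*(d) There are Borel functions $m_k$, each of finitely many coordinates in $S$, such that $m_k\to m$ a.s. for every stationary ergodic field with $\mathbf E|Y_0|<\infty$.*

*Proof.* Theorem 3 below gives (a)⇒(b), the implication (b)⇒(c) is trivial, and Theorem 5 gives (c)⇒(a). Theorem 2 gives (a)⇒(d). The converse (d)⇒(a) is proved after Lemma 3. □

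The equivalence of (b) and (c) is not automatic. For ergodic data, weakly consistent tests can exist where strongly consistent ones do not (Yao [25]).

The following windows are recurrent.

* Every window that contains all coordinates over arbitrarily large cubes. This covers prediction at any horizon, interpolation, filtering with delayed labels, and prediction of a field from a quadrant or a half-space.
* For $d=0$, every nonempty window closed under addition, such as $\{-2,-4,-6,\dots\}$.
* For $d=0$ and $q=1$, the set of sums of distinct terms of any infinite sequence of negative integers. Thus recurrent windows can be very sparse.

The following windows are not recurrent. In the last two examples $d=0$ and $q=1$.

* Every finite window. In particular the quantity $\mathbf E\{(Y_0-\mathbf E\{Y_0\mid\mathbf X_0\})^2\}$ of [7] cannot be estimated under ergodicity alone.
* Every window without labels, as in filtering or smoothing from the covariates only. Take $F=\{o\}$.
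* The negative integers not divisible by a given $p\ge2$. Take $F=\{0,-1,\dots,1-p\}$.
* The window $\{-1\}\cup\{-2,-4,-6,\dots\}$. Take $F=\{0,-1,-2\}$. Thus one additional lag can destroy estimability.

For a function $f=f(Z)$ we write $f\circ\theta_u=f((Z_{i+u})_i)$. We use the pointwise ergodic theorem for the cubes $\Lambda_n$, which holds for every integrable $f$ (Krengel [15], Chap. 6).

## 3 Estimating the Regression Function

In this section and the next, $S=\{i_1,i_2,\dots\}$ is recurrent. We first find a chain of sites, each of which sees all of its predecessors as labelled examples.

**Lemma 1.** *For every finite $F\subset S$ and every $N$ there are $s_1=0,s_2,\dots,s_N\in\mathbb Z^q$ with*
$$(F\cup\{o\})+s_a-s_b\subset S,\qquad 1\le a<b\le N.$$

*Proof.* Suppose that $s_1,\dots,s_{b-1}$ have been chosen. The union of the sets $(F\cup\{o\})+s_a-s_{b-1}$, $a\le b-1$, is a finite subset of $S\cup\{o\}$. Let $u$ translate it into $S$, and put $s_b=s_{b-1}-u$. □

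Along the chain we run the following rule, with a step size $0<\eta<1$. Its input is any sequence $(v_1,y_1),\dots,(v_N,y_N)$, where the patterns $v_b$ come from a set of size $M$ and $|y_b|\le k$. Each pattern has a register, initially zero. At step $b$ the forecast $p_b$ is the content of the register of $v_b$. This register is then set to
$$p_b'=p_b+\eta(y_b-p_b).$$
Thus $|p_b|\le k$, and $p_b$ depends only on $v_b$ and the earlier pairs.

**Lemma 2.** *(i) If $g:[-k,k]\to[0,1]$ has Lipschitz constant $\lambda$, then*
$$\sum_v\Big|\sum_{b:\,v_b=v}(y_b-p_b)g(p_b)\Big|\le\frac{Mk}{\eta}+2\lambda k^2\eta N .$$
*(ii) For every function $\psi$ of the pattern with $|\psi|\le k$,*
$$\sum_{b=1}^N(y_b-p_b)^2\le\sum_{b=1}^N(y_b-\psi(v_b))^2+\frac{Mk^2}{\eta}+4k^2\eta N .$$

*Proof.* Put $G(x)=\int_0^xg$. Then
$$|G(p_b')-G(p_b)-\eta(y_b-p_b)g(p_b)|\le2\lambda k^2\eta^2 .$$
For each register the differences $G(p_b')-G(p_b)$ telescope to a number of modulus at most $k$. This proves (i). With $z=\psi(v_b)$ we have
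$$(y_b-p_b)^2-(y_b-z)^2\le-2(y_b-p_b)(p_b-z)=\frac{(p_b-z)^2-(p_b'-z)^2}{\eta}+\eta(y_b-p_b)^2 .$$
For each register the numerators telescope to at most $k^2$. This proves (ii). □

Introduce the truncation $T_k(y)=\max(-k,\min(y,k))$ and the quantizer
$$[y]_k=T_k(2^{-k}\lfloor2^ky\rfloor).$$
It takes $Q_k=k2^{k+1}+1$ values, and $[y]_k$ is a function of $[y]_{k+1}$.

We define finite sets $S_1\subset S_2\subset\dots\subset S$, starting with $S_1=\{i_1\}$. Given $S_k$, the pattern
$$\xi_k=([Z_i]_k)_{i\in S_k}$$
takes at most $M_k=Q_k^{|S_k|}$ values. Put $\eta_k=(k^24^{k+1}Q_k)^{-1}$, and choose an odd integer
$$N_k\ge k2^{k+1}Q_kM_k/\eta_k .$$
Let $s_1,\dots,s_{N_k}$ be a chain for $F=S_k$ from Lemma 1, and let $\rho_k$ be the largest maximum norm of its elements. Put
$$S_{k+1}=S_k\cup\{i_{k+1}\}\cup\bigcup_{a<b\le N_k}\big((S_k\cup\{o\})+s_a-s_b\big).$$
None of these choices depends on the distribution.

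Run the rule with step size $\eta_k$ on the sequence
$$v_b=\xi_k\circ\theta_{s_b},\qquad y_b=[Y_{s_b}]_k,\qquad b=1,\dots,N_k. \tag{1}$$
Shift its $b$-th forecast back to the origin:
$$p_{k,b}=p_b\circ\theta_{-s_b}.$$
Then $p_{k,b}$ depends only on the values $[Z_i]_k$, $i\in S_{k+1}$. In particular it is a function of $\xi_{k+1}$. The regression estimate is
$$m_k=\operatorname{median}(p_{k,1},\dots,p_{k,N_k}).$$

**Theorem 2.** *Let $S$ be recurrent and let $Z$ be stationary, not necessarily ergodic. If $\mathbf E|Y_0|<\infty$, then*
$$m_k\to m\quad a.s.$$
*If $\mathbf E\{Y_0^2\}<\infty$, then also $\mathbf E\{\sup_km_k^2\}<\infty$.*

*Proof.* Let $J_k$ be uniform on $\{1,\dots,N_k\}$ and $U_k$ uniform on $[0,1)$, all independent of each other and of $Z$. These variables occur only in the proof. Put
$$R_k=2^{-k}\lfloor2^kp_{k,J_k}+U_k\rfloor .$$
Then $R_k$ takes its values in the range of the quantizer, $|R_k-p_{k,J_k}|\le2^{-k}$, and
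$$\mathbf P\{R_k=r\mid Z,J_k\}=g_r(p_{k,J_k}),\qquad g_r(x)=(1-2^k|x-r|)^+ .$$

We first show that $R_k$ is nearly calibrated. Condition on $J_k=b$ and shift by $s_b$. By stationarity, with the notation (1),
$$\mathbf E\big\{([Y_0]_k-p_{k,J_k})\mathbf I_{\{\xi_k=v,\,R_k=r\}}\big\}=\frac1{N_k}\mathbf E\Big\{\sum_{b:\,v_b=v}(y_b-p_b)g_r(p_b)\Big\}.$$
By Lemma 2(i), the sum of the absolute values of these terms over all $v$ and $r$ is at most
$$Q_k\Big(\frac{M_kk}{\eta_kN_k}+2^{k+1}k^2\eta_k\Big)\le2^{-k}.$$
Replacing $p_{k,J_k}$ by $R_k$ adds at most $2^{-k}$ to this sum. Therefore
$$\Delta_k:=\big|\mathbf E\{[Y_0]_k\mid\xi_k,R_k\}-R_k\big|\quad\text{satisfies}\quad\mathbf E\{\Delta_k\}\le2^{1-k}.$$
Since $\Delta_k\le2k$, the $L_2$ norms of the $\Delta_k$ are summable. Hence
$$\Delta_k\to0\quad\text{a.s.},\qquad\mathbf E\{\sup_k\Delta_k^2\}<\infty. \tag{2}$$

Now introduce the $\sigma$-algebras
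$$\mathcal G_k=\sigma\big(\xi_k,\ R_k,\ (J_l,U_l)_{l<k}\big).$$
They increase, because $\xi_k$ and $R_k$ are functions of $(\xi_{k+1},J_k,U_k)$. Together they generate $\mathcal G_\infty=\sigma(Z_S,(J_l,U_l)_{l\ge1})$. Independence gives
$$\mathbf E\{[Y_0]_k\mid\mathcal G_k\}=\mathbf E\{[Y_0]_k\mid\xi_k,R_k\},\qquad\mathbf E\{Y_0\mid\mathcal G_\infty\}=m .$$

We use the dominated form of Lévy's theorem (Durrett [10], Sect. 4.6): if $f_k\to f$ a.s., $\sup_k|f_k|$ is integrable and $\mathcal G_k\uparrow\mathcal G_\infty$, then $\mathbf E\{f_k\mid\mathcal G_k\}\to\mathbf E\{f\mid\mathcal G_\infty\}$ a.s. Here $[Y_0]_k\to Y_0$ and $|[Y_0]_k|\le|Y_0|+1$. Together with (2), this yields
$$p_{k,J_k}\to m\quad\text{a.s.} \tag{3}$$
By Fubini's theorem, for almost every realization of $Z$ the convergence (3) holds in probability with respect to $(J_k)$. Thus, for every $\varepsilon>0$, the fraction of indices $b$ with $|p_{k,b}-m|>\varepsilon$ tends to zero. It follows that $m_k\to m$ a.s.

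Finally,
$$p^*:=\sup_k|p_{k,J_k}|\le\sup_k\mathbf E\{|Y_0|+1\mid\mathcal G_k\}+\sup_k\Delta_k+1 .$$
If $\mathbf E\{Y_0^2\}<\infty$, then $p^*$ is square integrable by Doob's inequality and (2). At least half of the numbers $|p_{k,b}|$ are at least $|m_k|$, and so
$$m_k^2\le\frac2{N_k}\sum_bp_{k,b}^2\le2\,\mathbf E\{(p^*)^2\mid Z\}.$$
The right-hand side is integrable and does not depend on $k$. □

## 4 Strong Universal Consistency

Our non-recursive estimate of $L^*(S)$ is an ordinary partitioning estimate. The construction of Sect. 3 enters only through the speed of refinement. Put
$$\zeta_l=([Z_i]_l:\ i\in S,\ |i|\le l),\qquad\Lambda_{n,l}=\{l+1,\dots,n-l\}^q .$$
For $t\in\Lambda_{n,l}$, let $\bar Y_t$ be the average of the labels $Y_u$ over all $u\in\Lambda_{n,l}$ with $\zeta_l\circ\theta_u=\zeta_l\circ\theta_t$. Define
$$L_{n,l}=\frac1{n^q}\sum_{t\in\Lambda_{n,l}}Y_t^2-\frac1{n^q}\sum_{t\in\Lambda_{n,l}}Y_t\bar Y_t .$$
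This has the form of the estimates in [7], with a cell average in place of the label of the nearest neighbour.

Let $k(l)$ be the smallest $k\ge l$ with $\{i\in S:|i|\le l\}\subset S_k$, and put
$$\tau(l)=k(l)^2\,(l+\rho_{k(l)}).$$
The function $\tau$ does not depend on the distribution.

**Theorem 3.** *Let $S$ be recurrent, and suppose that $l_n\to\infty$ and $\tau(l_n)/n\to0$. For every stationary ergodic field with $\mathbf E\{Y_0^2\}<\infty$,*
$$L_{n,l_n}\to L^*(S)\quad a.s.$$

*Proof.* Cell averages minimize the sum of squares, so
$$L_{n,l}=\min_\psi\frac1{n^q}\sum_{t\in\Lambda_{n,l}}\big(Y_t-\psi(\zeta_l\circ\theta_t)\big)^2. \tag{4}$$
For fixed $j$, the variable $\mathbf E\{Y_0\mid\zeta_j\}$ is a function of $\zeta_l$ for all $l\ge j$. Thus the ergodic theorem gives
$$\limsup_nL_{n,l_n}\le\mathbf E\big\{(Y_0-\mathbf E\{Y_0\mid\zeta_j\})^2\big\}\quad\text{a.s.}$$
By martingale convergence, the right-hand side tends to $L^*(S)$ as $j\to\infty$.

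For the lower bound fix $n$ and $l$, and write $k=k(l)$. Then $\zeta_l$ is a function of $\xi_k$. Let $\psi$ be a minimizer in (4), truncated by $T_k$ and regarded as a function of $\xi_k$. Truncating both the label and the predictor does not increase a squared error. Replacing $T_k(Y_t)$ by $[Y_t]_k$ then increases it by at most $4k2^{-k}$. Moreover, $\Lambda_n\setminus\Lambda_{n,l}$ has at most $2qln^{q-1}$ elements. Therefore
$$\frac1{n^q}\sum_{t\in\Lambda_n}\big([Y_t]_k-\psi(\xi_k\circ\theta_t)\big)^2\le L_{n,l}+4k2^{-k}+\frac{8qk^2l}{n}. \tag{5}$$

Lemma 2(ii) holds for all sequences and all $\psi$, so it applies although $\psi$ depends on the data. Apply it to the sequence (1) shifted by $t$. By the choice of $\eta_k$ and $N_k$,
$$\frac1{N_k}\sum_b\big([Y_{t+s_b}]_k-p_{k,b}\circ\theta_{t+s_b}\big)^2\le\frac1{N_k}\sum_b\big([Y_{t+s_b}]_k-\psi(\xi_k\circ\theta_{t+s_b})\big)^2+2^{-k}.$$
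Average this over $t\in\Lambda_n$. All squares lie in $[0,4k^2]$, and $|(\Lambda_n+s_b)\setminus\Lambda_n|\le q\rho_kn^{q-1}$. Removing the shifts $s_b$ therefore changes each side by at most $4qk^2\rho_k/n$. With
$$e_k=\frac1{N_k}\sum_b([Y_0]_k-p_{k,b})^2=\mathbf E\big\{([Y_0]_k-p_{k,J_k})^2\mid Z\big\},$$
we obtain from (5) that
$$\frac1{n^q}\sum_{t\in\Lambda_n}e_k\circ\theta_t\le L_{n,l}+(4k+1)2^{-k}+\frac{8q\,\tau(l)}n. \tag{6}$$

Take $l=l_n$ in (6). Then $k\to\infty$, and the last two terms vanish. For each $K$, the ergodic theorem applied to $\inf_{k\ge K}e_k$ gives
$$\liminf_nL_{n,l_n}\ge\mathbf E\{\inf_{k\ge K}e_k\}\quad\text{a.s.}$$
By (3) and the conditional Fatou lemma, $\liminf_ke_k\ge(Y_0-m)^2$ a.s. Monotone convergence in $K$ completes the proof. □

The permitted refinement is extremely slow. We claim no rate of convergence.

There is also a recursive estimate when $q=1$ and $S$ contains no coordinate with a positive site. Let $k_n$ be the largest $k\le n$ such that all sites of $S_{k+1}+n$ lie in $\{1,\dots,n\}$. If there is no such $k$, put $k_n=0$ and $m_0=0$. With $L_0'=0$, define
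$$L_n'=\Big(1-\frac1n\Big)L_{n-1}'+\frac1n\big(Y_n-m_{k_n}\circ\theta_n\big)^2 .$$

**Theorem 4.** *Let $q=1$ and let $S$ be a recurrent window without positive sites. For every stationary ergodic process with $\mathbf E\{Y_0^2\}<\infty$,*
$$L_n'\to L^*(S)\quad a.s.$$

*Proof.* Put $f_k=(Y_0-m_k)^2$, so that $L_n'=n^{-1}\sum_{t\le n}f_{k_t}\circ\theta_t$ with $k_t\to\infty$. By Theorem 2, $f_k\to(Y_0-m)^2$ a.s. and $\sup_kf_k$ is integrable. We use the argument of Maker [17]. For each $K$, the ergodic theorem shows that a.s. all limit points of $L_n'$ lie between $\mathbf E\{\inf_{k\ge K}f_k\}$ and $\mathbf E\{\sup_{k\ge K}f_k\}$. Both bounds tend to $L^*(S)$ as $K\to\infty$. □

## 5 Inconsistency for All Other Windows

Let $S$ be nonempty and not recurrent. Fix a finite $F\subset S\cup\{o\}$ such that
$$F+t\not\subset S\quad\text{for every }t\in\mathbb Z^q. \tag{7}$$
Taking $t=0$ shows that $o\in F$. Adding an element of $S$ preserves (7), so we may assume that $F=\{o,f_1,\dots,f_r\}$ with $r\ge1$.

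Let $\mathcal C$ be the class of fields with $|Z_i|\le1$ that are shift-equivariant measurable functions of an i.i.d. field. These fields are mixing. For them $0\le L^*(S)\le1$, so the constant estimate $1/2$ has error at most $1/2$. The next theorem says that the data do not help in the worst case.

**Theorem 5.** *If $S$ is nonempty and not recurrent, then every estimate $L_n$ satisfies*
$$\sup_{\mathcal C}\ \limsup_{n\to\infty}\mathbf E|L_n-L^*(S)|\ge\frac12 .$$
*Moreover, no estimate converges to $L^*(S)$ in probability for all fields in $\mathcal C$.*

*Proof.* We may clip $L_n$ to $[0,1]$. The second statement then follows from the first. Denote the supremum by $\gamma$, and fix $0<\delta<1/2$.

Let $V_t$ and $W_{k,t,j}$, for $t\in\mathbb Z^q$, $k\ge1$ and $2\le j\le r$, be independent uniform signs. Let $\sigma_k=(\sigma_{k,t})_t$, $k\ge1$, be stationary sign fields, independent of each other and of these signs. Define $W_{k,t,1}$ by
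$$\prod_{j=1}^rW_{k,t,j}=V_t\,\sigma_{k,t}. \tag{8}$$
Given $V$ and $\sigma$, the vectors $(W_{k,t,j})_{j\le r}$ are independent, and each is uniform on the solutions of (8).

We store $V_t$ at the coordinate $o+t$ and $W_{k,t,j}$ at the coordinate $f_j+t$:
$$Z_i=(1-\delta)\sum_{t:\,o+t=i}V_t+\delta\sum_{k\ge1}\ \sum_{(j,t):\,f_j+t=i}3^{-r(k-1)-j}\,W_{k,t,j}.$$
Each power of 3 occurs at most once. Hence $|Z_i|\le1$, the value $Z_i$ determines all signs stored in it, and $|Y_0-V_0|\le2\delta$.

If some $\sigma_k$ is a deterministic constant, then by (8) the sign $V_0$ is a function of $Z_{f_1},\dots,Z_{f_r}$. In that case
$$L^*(S)\le4\delta^2. \tag{9}$$

Suppose instead that every $\sigma_k$ has the same law as $-\sigma_k$. By (7), for each $t$ we can choose $f(t)\in F$ with $f(t)+t\notin S$. Necessarily $f(0)=o$. Change the signs of all $\sigma_{k,t}$. In addition, for each $t$, change the sign of $V_t$ if $f(t)=o$, and the signs of $W_{k,t,j}$ for all $k$ if $f(t)=f_j$. This transformation preserves (8) and the joint law of $(V,\sigma,W)$. It fixes $Z_S$ and reverses $V_0$. Thus $\mathbf E\{V_0\mid Z_S\}=0$, and the triangle inequality in $L_2$ gives
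$$L^*(S)\ge(1-2\delta)^2. \tag{10}$$

We now choose symmetric fields $\sigma_k$ that look constant for a long time. Let $G_{k,u}$ be i.i.d. standard normal variables, and put
$$\sigma_{k,t}=\operatorname{sign}\sum_{u\in t+\Lambda_{\ell_k}}G_{k,u}.$$
As $\ell_k\to\infty$, the probability that $\sigma_k$ is constant on a given finite set tends to one.

Suppose that $\ell_1,\dots,\ell_{K-1}$ have been chosen. For a sign sequence $\varepsilon=(\varepsilon_k)_{k\ge K}$, let $P_{K,\varepsilon}$ be the law of $Z$ when $\sigma_k\equiv\varepsilon_k$ for all $k\ge K$. This field is in $\mathcal C$ and satisfies (9). Let $P_K$ be the mixture of these laws over i.i.d. uniform signs $\varepsilon_k$. By Fatou's lemma,
$$\limsup_n\mathbf E_{P_K}\{L_n\}\le\gamma+4\delta^2 .$$
Choose $n_K>n_{K-1}$ with $\mathbf E_{P_K}\{L_{n_K}\}\le\gamma+4\delta^2+1/K$. Let $B_K$ be the finite set of those $t$ for which $F+t$ contains a coordinate with site in $\Lambda_{n_K}$. Then choose $\ell_K$ so large that $\sigma_K$ is constant on $B_K$ with probability at least $1-2^{-K}$.

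Let $P$ be the law of the field built with all the $\ell_k$. It is in $\mathcal C$ and satisfies (10). Couple it with $P_K$ by taking $\varepsilon_k=\sigma_{k,(1,\dots,1)}$ for $k\ge K$. The sets $B_k$ increase, so the two samples $D_{n_K}$ coincide with probability at least $1-2^{1-K}$. Consequently
$$(1-2\delta)^2-\gamma\le\liminf_n\mathbf E_P\{L_n\}\le\gamma+4\delta^2 .$$
Thus $2\gamma\ge1-4\delta$, and $\delta$ was arbitrary. □

## 6 Binary Data

The last proof hides infinitely many signs in one real number. We show that for infinite windows this is unnecessary.

Call a field *binary* if all $Z_i\in\{-1,1\}$. For a continuous, strictly concave function $\varphi$ on $[-1,1]$, put
$$H_\varphi(S)=\mathbf E\{\varphi(m)\}.$$
The choice $\varphi(x)=1-x^2$ gives $L^*(S)$. Taking for $\varphi(x)$ the entropy of a sign with mean $x$ gives the conditional entropy of $Y_0$ given $Z_S$.

**Theorem 6.** *If $S$ is finite or recurrent, then some estimate converges to $H_\varphi(S)$ a.s. for every binary stationary ergodic field. For every other window, no estimate converges to $H_\varphi(S)$ in probability for all such fields.*

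We need a construction and two lemmas. Let $S$ be nonempty and not recurrent, take $F$ as in (7), and put $\kappa=|F|+1$.

Let $(A_t,B_t)$, $t\in\mathbb Z^q$, be a stationary field of pairs of signs, with law $\pi$. Given $(A,B)$, choose for each $t$, independently, a vector of *shares* $(W_{t,f})_{f\in F}$ that is uniform on the sign vectors with product $B_t$.

Each coordinate $i=(u,c)$ then makes an independent random selection. For every pair $(t,f)$ with $f\in F$ and $f+t=i$, it sets $Z_i=W_{t,f}$ with probability $1/\kappa$. With the remaining probability $\alpha_c\ge1/\kappa$ it sets $Z_i=A_u$. Denote the law of this binary field by $\Gamma\pi$.

The map $\Gamma$ is affine and weakly continuous. It preserves ergodicity, because $Z$ is an equivariant function of $(A,B)$ and an independent i.i.d. field. Let $\bar\pi$ be the law of $(A,-B)$. Call $\pi$ *decodable* if in this construction $B_0=\beta(Z_S)$ a.s. for some measurable sign-valued function $\beta$.

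**Lemma 3.** *Given $(A,B)$, the variables $Z_{u,c}$, $(u,c)\in S$, are independent with means $\alpha_cA_u$. In particular $Z_S$ has the same law under $\Gamma\pi$ and $\Gamma\bar\pi$. If $\pi$ is decodable, then the regression functions $m$ and $\bar m$ of these two fields satisfy*
$$\mathbf E|m(Z_S)-\bar m(Z_S)|\ge2\kappa^{-|F|}.$$

*Proof.* By (7), for each $t$ only a proper subset of the shares $W_{t,f}$ belongs to coordinates in $S$. Given $(A,B)$, all these shares are independent uniform signs. This proves the first two statements.

Next consider $\prod_{f\in F}Z_f$, given $(A,B)$ and the selections. Its mean is zero unless the selected shares form a union of complete vectors. There are only $|F|$ factors, so either no share is selected or exactly one complete vector is. A complete vector with index $t$ requires $F+t=F$, hence $t=0$, and it is selected with probability $\kappa^{-|F|}$. Therefore
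$$\mathbf E\Big\{\prod_{f\in F}Z_f\ \Big|\ A,B\Big\}=\kappa^{-|F|}B_0+h(A),\qquad h(A)=\prod_{(u,c)\in F}\alpha_cA_u .$$

Let $\bar Z$ be the field built from $(A,-B)$. By the first statement, $(A,B,\bar Z_S)$ has the law of $(A,B,Z_S)$, so $\beta(\bar Z_S)=B_0$ a.s. as well. Put $\chi(Z_S)=\beta(Z_S)\prod_{f\in F\setminus\{o\}}Z_f$. Then
$$\mathbf E\{m\chi\}=\kappa^{-|F|}+\mathbf E\{B_0h(A)\},\qquad\mathbf E\{\bar m\chi\}=-\kappa^{-|F|}+\mathbf E\{B_0h(A)\}.$$
Subtract, and use $|\chi|=1$. □

The constant field $A\equiv B\equiv1$ is ergodic and decodable. By Lemma 3 it yields two ergodic fields with the same law of $Z_S$ and different regression functions. No sequence of functions of $Z_S$ converges to both. This proves (d)⇒(a) in Theorem 1.

**Lemma 4.** *If $S$ is infinite and not recurrent, then every ergodic law $\pi$ is a weak limit of ergodic decodable laws.*

*Proof.* Take a typical realization of $(A,B)$ on $\Lambda_p$, where $p$ is a large prime, and regard it as a word on $(\mathbb Z/p\mathbb Z)^q$. By changing at most one letter, make the number of sites with $A=1$ indivisible by $p$. The $A$-part of the word then has no nonzero period, since such a period would split these sites into orbits of size $p$. By the ergodic theorem, the periodic extension of the word, shifted uniformly at random, converges in law to $\pi$ as $p\to\infty$.

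Represent the word by a function $w=(w_A,w_B)$ on the torus $\mathbb T^q=\mathbb R^q/\mathbb Z^q$ that is constant on grid cubes of side $1/p$. The function
$$C(x)=\int_{\mathbb T^q}w_A(y)\,w_A(y+x)\,dy$$
is continuous and at most 1. We claim that $C(x)=1$ only for $x=0$.

Indeed, $C(x)=1$ means that $w_A(\cdot+x)=w_A$ almost everywhere. Write $x=(j+z)/p$ with $j\in\mathbb Z^q$ and $z\in[0,1)^q$. The translate of any grid cube by $x$ meets its translate by $j/p$ in positive measure. Thus $j$ is a period, and $j\equiv0$ modulo $p$. If some $z_\nu>0$, the same argument shows that $j$ plus the $\nu$-th unit vector is a period, which is impossible. Hence $x=0$.

Let $\Theta$ be uniform on $\mathbb T^q$. For a $q\times q$ matrix $M$ with entries in $\mathbb T$, let $\pi_M$ be the law of
$$(A_t,B_t)=w(\Theta+Mt),\qquad t\in\mathbb Z^q .$$
Translation is continuous in $L_1$, so $\pi_M$ depends continuously on $M$. When $M$ is $1/p$ times the identity, $\pi_M$ is the periodic law above. It therefore suffices to show that $\pi_M$ is ergodic and decodable for almost every $M$.

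Since $S$ is infinite, it contains coordinates $(t_j,c)$, $j\ge1$, with distinct sites and a common channel. For nonzero $\nu\in\mathbb Z^q$, the functions $M\mapsto\exp(2\pi\sqrt{-1}\,\nu\cdot Mt_j)$, $j\ge1$, are bounded and orthogonal. Their averages thus tend to zero for almost every $M$. By Weyl's criterion, $(Mt_j)_j$ is uniformly distributed in $\mathbb T^q$ for almost every $M$.

Fix such an $M$. The group $M\mathbb Z^q$ is dense in $\mathbb T^q$, so $\pi_M$ is ergodic. Lemma 3, the strong law of large numbers and the Riemann integrability of $w_A$ give
$$\frac1n\sum_{j=1}^nZ_{t_j,c}\,w_A(x+Mt_j)\to\alpha_c\,C(\Theta-x)\quad\text{a.s.},$$
simultaneously for all $x$ in a countable dense set. The limit is continuous in $x$ and has its unique maximum at $\Theta$. Hence $\Theta$, and with it $B_0=w_B(\Theta)$, is a.s. a measurable function of $Z_S$. □

*Proof of Theorem 6.* For finite $S$, the quantity $H_\varphi(S)$ is a continuous function of the law of $(Y_0,Z_S)$. The plug-in estimate is then strongly consistent by the ergodic theorem.

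For recurrent $S$, note that $|m_k|\le1$ for binary fields. Average $\varphi(m_{k_n}\circ\theta_t)$ over those $t\in\Lambda_n$ for which $S_{k_n+1}+t$ lies in the sample. Let $k_n\to\infty$ so slowly that the fraction of such $t$ tends to one. Theorem 2 and the argument in the proof of Theorem 4 show that this average tends to $H_\varphi(S)$ a.s.

Now let $S$ be infinite and not recurrent. Suppose that $L_n$ is consistent in probability for all binary ergodic fields. We may clip it to the range of $\varphi$. For stationary $\pi$, let $H(\pi)$ be the value of $H_\varphi(S)$ under $\Gamma\pi$, and put
$$h_n(\pi)=\mathbf E_{\Gamma\pi}\{L_n\}.$$
Each $h_n$ is continuous and affine, and $h_n(\pi)\to H(\pi)$ for ergodic $\pi$. By Jensen's inequality and martingale convergence, $H$ is the decreasing limit of the corresponding continuous functions for finite subwindows. So $H$ is upper semicontinuous.

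Let $\mathcal K$ be the compact metrizable space of stationary laws with $\pi=\bar\pi$. We use two subsets of it.

First, let $\mathcal E$ be the set of ergodic laws in $\mathcal K$. The extreme points of a compact metrizable convex set form a $G_\delta$ set (Phelps [24], Proposition 1.3). The ergodic laws are the extreme points of the stationary ones, so $\mathcal E$ is a $G_\delta$ subset of $\mathcal K$. It is also dense. Given $\pi\in\mathcal K$, tile $\mathbb Z^q$ with independent copies of its restriction to $\Lambda_p$, and shift the tiling uniformly at random. The resulting laws lie in $\mathcal E$ and converge to $\pi$ as $p\to\infty$.

Second, let $\mathcal D$ be the set of mixtures $\pi'=(\pi+\bar\pi)/2$ with $\pi$ ergodic and decodable. By Lemma 4 its closure contains $\mathcal E$, so $\mathcal D$ is dense in $\mathcal K$. By Lemma 3, the regression function under $\Gamma\pi'$ is $(m+\bar m)/2$. With $\varepsilon=\kappa^{-|F|}$, the same lemma and $|m-\bar m|\le2$ give
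$$\mathbf P\{|m-\bar m|\ge\varepsilon\}\ge\varepsilon/2 .$$
By strict concavity and compactness,
$$\Delta:=\frac\varepsilon2\ \min_{x,y\in[-1,1],\ |x-y|\ge\varepsilon}\Big(\varphi\Big(\frac{x+y}2\Big)-\frac{\varphi(x)+\varphi(y)}2\Big)>0 .$$
Therefore, for every $\pi'\in\mathcal D$,
$$\lim_nh_n(\pi')=\frac{H(\pi)+H(\bar\pi)}2\le H(\pi')-\Delta. \tag{11}$$

Put $\lambda=\inf_{\mathcal K}H$. By upper semicontinuity, the set
$$\mathcal U=\{\pi\in\mathcal K:H(\pi)<\lambda+\Delta/2\}$$
is nonempty and open in $\mathcal K$. For each $N$, the open set
$$\mathcal O_N=\{\pi\in\mathcal U:\ h_n(\pi)<\lambda-\Delta/2\ \text{ for some }n\ge N\}$$
contains $\mathcal D\cap\mathcal U$ by (11), and so it is dense in $\mathcal U$. By Baire's theorem some $\pi\in\mathcal E$ belongs to all the $\mathcal O_N$. For this $\pi$,
$$\liminf_nh_n(\pi)\le\lambda-\Delta/2 ,$$
whereas consistency gives $h_n(\pi)\to H(\pi)\ge\lambda$. This is a contradiction. □
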